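# The Empirical Distribution of Correlated Normal Variables: A Proof by Turning an Arc

Claude

*Autonomous unpublished manuscript*

## Abstract

Azriel and Schwartzman (2015) showed that the empirical cumulative distribution function (ecdf) of jointly normal standard variables is close in mean square to a random normal mixture, provided that the correlation left after removing latent factors is weak. We give a short, self-contained proof of their theorem. Its one geometric ingredient is that an arc of a circle, when turned through an angle $\delta$, gains at most a fraction $\delta/(2\pi)$ of the circle. No series expansion or differentiation is needed. The proof covers every decomposition of the correlation matrix into two positive semi-definite parts, singular ones included. It bounds the mean squared error by one quarter of the average absolute residual correlation, and this constant is best possible. As a by-product, we show in the same setting that the error vanishes uniformly in the threshold if and only if the average absolute residual covariance vanishes.

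**Keywords:** dependent random variables; factor analysis; asymptotic approximation; normal comparison; rotation invariance

## 1 Introduction

The ecdf of a large independent sample is close to the common distribution function of the observations. Under strong dependence this can fail, however large the sample. The failure matters in large-scale multiple testing, where correlation alone can distort the histogram of null z-scores (Efron, 2007).

Building on the factor model of Fan et al. (2012), Azriel and Schwartzman (2015) described this distortion for an arbitrary correlation matrix. Their main result, Theorem 2 of their paper, compares the ecdf with its conditional expectation given latent normal factors. It bounds the mean squared difference in terms of the average absolute correlation of the residuals. According to Sections 3.1 and 7 of that paper, on which our description relies, the proof conditions on the factors and applies Mehler's expansion to the joint density.

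After conditioning, the whole difficulty is to show that threshold indicators of two normal variables with correlation $\rho$ have covariance at most a constant times $|\rho|$. There are two standard routes. The first uses Hermite polynomials. Schwartz and Root (1968) bounded variances of averages in this way, and Hou (2019, equation (6)) gives an efficient version for a smoothed ecdf. That computation is also the usual proof of the inequality of Gebelein (1941), which yields the covariance bound $|\rho|/4$. It rests on the completeness of the Hermite basis and the formula for its mixed moments. The second route uses the identity of Plackett (1954), by which the derivative in $\rho$ of the bivariate normal distribution function equals the bivariate density. One proves the identity, bounds the density, integrates in $\rho$, and takes limits at $\rho=\pm1$; see Meyer (2009, Section 2) and, for general comparison inequalities, Li and Shao (2002).

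In this article we prove the theorem without either apparatus. We keep the conditioning step of Azriel and Schwartzman. For the covariance bound, we observe that the two threshold events are half-planes, and that turning one of them through the angle $\arcsin|\rho|$ makes them independent. On each circle about the origin this merely slides an arc, and the bound can be read off from the distance traveled by one endpoint.

Neither the covariance inequality nor the geometric device is new in itself. At threshold zero the picture is the familiar one behind the formula of Sheppard (1899). Chartres (1963) proved Slepian's comparison theorem geometrically, and rotations of a normal pair also appear in work on noise stability (see O'Donnell, 2014, Section 3). Closest to our argument is Harms (2018), who compares arcs to bound the disagreement of two half-spaces with a common threshold, in the context of property testing. Our contribution is to show that this elementary estimate suffices for the full ecdf theorem, and also for a necessary and sufficient form of it when combined with the Cauchy–Schwarz inequality.

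Section 2 states the bound for two variables, and Section 3 states the results for general correlation. Section 4 gives examples and Section 5 concludes. Complete proofs follow in the supplementary material at the end. The proof of the main theorem consists of Sections S.1 and S.2 alone.

## 2 Two correlated variables

### 2.1 Definition

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $I(\cdot)$ denote an indicator.

**Definition 1.** A *standard pair with correlation* $\rho\in[-1,1]$ is a jointly normal pair $(X,Y)$ of $N(0,1)$ variables with $E(XY)=\rho$. For such a pair we write $H_\rho(s,t):=P(X\le s,\,Y\le t)$.

### 2.2 A covariance bound

The function $H_\rho$ is Lipschitz when correlation is measured as an angle.

**Lemma 1.** *For all real $s,t$ and all $\rho,\rho'\in[-1,1]$,*

$$|H_\rho(s,t)-H_{\rho'}(s,t)|\le\frac{|\arcsin\rho-\arcsin\rho'|}{2\pi}.\tag{1}$$

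*In particular, a standard pair with correlation $\rho$ satisfies*

$$\big|\mathrm{Cov}\{I(X\le s),\,I(Y\le t)\}\big|\le\frac{|\rho|}{4}.\tag{2}$$

The thresholds may differ, which is needed because conditioning on the factors shifts each variable by a different amount. The value $\rho=1$ is allowed, so variances need no separate treatment.

## 3 General correlation

### 3.1 The approximation theorem

Let $\mathbf Z=(Z_1,\dots,Z_p)^T\sim N(0,R_p)$, where $R_p=(r_{ij})$ is any correlation matrix, and let

$$\hat F_p(z):=\frac1p\sum_{i=1}^p I(Z_i\le z).$$

For each $p$, fix a decomposition

$$R_p=A_p+B_p,\qquad A_p=L_pL_p^T,\tag{3}$$

with $A_p=(a_{ij})$ and $B_p=(b_{ij})$ symmetric positive semi-definite. The matrix $L_p$ is $p\times k$ with rows $\ell_i$, and $k=k(p)$ is unrestricted. Put $\sigma_i:=\sqrt{b_{ii}}$. The residual correlation matrix $\mathrm{Cor}(B_p)=(\rho_{ij})$ has entries $\rho_{ij}:=b_{ij}/(\sigma_i\sigma_j)$ if $\sigma_i\sigma_j>0$, and $\rho_{ij}:=0$ otherwise. For a $p\times p$ matrix $M=(m_{ij})$, write

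$$\|M\|_1^{(p)}:=\frac1{p^2}\sum_{i,j}|m_{ij}|,\qquad \|M\|_2^{(p)}:=\Big(\frac1{p^2}\sum_{i,j}m_{ij}^2\Big)^{1/2}.$$

We use the convention $\Phi(x/0):=I(x\ge0)$.

**Theorem 1.** *Let $\mathbf Z\sim N(0,R_p)$, with the correlation matrix $R_p$ decomposed as in (3).*

*i. For every $p$ there is a vector $\mathbf W\sim N(0,I_k)$, on an enlarged probability space if necessary, such that*

$$\mathbf Z=L_p\mathbf W+\boldsymbol\xi,\qquad \boldsymbol\xi\sim N(0,B_p)\text{ independent of }\mathbf W.\tag{4}$$

*For any such vector, with $\mu_i:=\ell_i\mathbf W$,*

$$\bar F_p(z):=E[\hat F_p(z)\mid\mathbf W]=\frac1p\sum_{i=1}^p\Phi\Big(\frac{z-\mu_i}{\sigma_i}\Big)\tag{5}$$

*and*

$$\sup_z E\{\hat F_p(z)-\bar F_p(z)\}^2\le\frac14\,\|\mathrm{Cor}(B_p)\|_1^{(p)}.\tag{6}$$

*ii. Consequently, the left side of (6) tends to zero whenever $\|\mathrm{Cor}(B_p)\|_1^{(p)}\to0$.*

This contains Theorem 2 of Azriel and Schwartzman (2015), in which the right side of (6) is $1/(4p)+C\|\mathrm{Cor}(B_p)\|_1^{(p)}$ for a universal constant $C$. The enlargement of the space is also implicit in their factor representation. For instance, if $p=k=1$ and $A_1=B_1=1/2$, then (4) forces $\mathrm{Var}(W\mid Z_1)=1/2$, so $W$ cannot be a function of $Z_1$.

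The idea of the proof is that, given $\mathbf W$, the ecdf is an average of threshold indicators of the residuals. Its conditional variance is therefore an average of $p^2$ covariances, each controlled by (2).

### 3.2 Small residual variances

If the residuals are small but highly correlated, (6) is uninformative. Inequality (1) handles this case too, because it allows us to compare $r_{ij}$ directly with $a_{ij}$. The results of this subsection are not needed for Theorem 1.

**Theorem 2.** *In the setting of Theorem 1:*

*i. For every $p$ and $z$,*

$$\frac{z^2\varphi(z)^2}{2}\big\{\|B_p\|_2^{(p)}\big\}^2\le E\{\hat F_p(z)-\bar F_p(z)\}^2\le\Big\{\frac18\|B_p\|_1^{(p)}\Big\}^{1/2}.\tag{7}$$

*ii. If $\|B_p\|_1^{(p)}\to0$, then the middle term of (7) tends to zero uniformly in $z$. Otherwise it fails to tend to zero at every $z\ne0$.*

When $A_p=0$ we have $\bar F_p=\Phi$. In that case Theorems 1 and 2 recover both the sufficiency and the necessity of weak correlation in Theorem 1 of Azriel and Schwartzman (2015).

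For another application, let $\lambda_1^{(p)}\ge\dots\ge\lambda_p^{(p)}$ be the eigenvalues of $R_p$, with orthonormal eigenvectors $\gamma_i^{(p)}$.

**Corollary 1.** *In the same setting, fix $k$ and, for $p>k$, let $L_p$ have columns $\{\lambda_i^{(p)}\}^{1/2}\gamma_i^{(p)}$, $i=1,\dots,k$. Then*

$$\sup_zE\{\hat F_p(z)-\bar F_p(z)\}^2\to0\quad\Longleftrightarrow\quad\lambda_{k+1}^{(p)}/p\to0.$$

Thus the approximation by principal factors does not require the lower bound on the nonzero residual variances in condition (9) of Azriel and Schwartzman (2015). The corollary concerns the approximation error only, and makes no assertion about $\mathrm{Cor}(B_p)$.

## 4 Examples

### 4.1 Independent blocks: the constant is sharp

Divide the variables into independent blocks of sizes $n_1,\dots,n_m$, with all variables in a block equal. Take $A_p=0$. Then

$$E\{\hat F_p(0)-\bar F_p(0)\}^2=\frac1{4p^2}\sum_{j=1}^m n_j^2=\frac14\|\mathrm{Cor}(B_p)\|_1^{(p)},$$

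so (6) is an equality. Taking a single block and letting $p\to\infty$ shows that no constant below $1/4$ works, even if the term $1/(4p)$ is added.

### 4.2 One block with vanishing residuals

Let every entry of $R_p$ equal 1, and take $A_p=(1-1/p)R_p$ and $B_p=R_p/p$. The bound (6) is $1/4$ for every $p$, whereas (7) gives $(8p)^{-1/2}$. Equation (9) below and Sheppard's formula $H_\rho(0,0)=1/4+\arcsin(\rho)/(2\pi)$ give the exact error at zero:

$$\frac{\arccos(1-1/p)}{2\pi}\sim\frac1{\pi\sqrt{2p}}.$$

Hence the exponent $1/2$ in the upper bound of (7) cannot be increased.

## 5 Summary and extensions

We have derived the approximation theorem of Azriel and Schwartzman, with its best constant, from conditioning and the rotation of an arc. The same rotation, together with a second moment calculation, shows that the residual covariance determines exactly when the approximation holds.

As in the original theorem, the supremum over $z$ is outside the expectation. For $A_p=0$, bounds with the supremum inside are given by Hou (2019). We have also not considered estimation of $\mathbf W$. A natural next step is a version of Corollary 1 for estimated factors.

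## Supplementary Material

### S.1 Proof of Lemma 1

Let $X,V$ be independent $N(0,1)$ variables, and write $(X,V)=(D\sin U,\,D\cos U)$ with $D\ge0$. By rotation invariance, the angle $U$ is uniform on the circle and independent of $D$. Put

$$Y_\theta:=X\sin\theta+V\cos\theta=D\cos(U-\theta).$$

Then $(X,Y_\theta)$ is a standard pair with correlation $\sin\theta$. With $\theta=\arcsin\rho$ and $\theta'=\arcsin\rho'$,

$$H_\rho(s,t)-H_{\rho'}(s,t)=P(X\le s,\,Y_\theta\le t)-P(X\le s,\,Y_{\theta'}\le t)\le P(Y_\theta\le t<Y_{\theta'}).$$

Given $D$, the values of $U$ for which $Y_{\theta'}\le t$ form an arc, possibly empty or the whole circle. Those for which $Y_\theta\le t$ form the same arc turned through $\delta:=|\theta-\theta'|$. Turning an arc $[\alpha,\beta]$ to $[\alpha+\delta,\beta+\delta]$ adds only points of $(\beta,\beta+\delta]$, and likewise in the other direction. So the last probability is at most $\delta/(2\pi)$. Exchanging $\rho$ and $\rho'$ gives (1).

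For (2), take $\rho'=0$, and use $H_0(s,t)=\Phi(s)\Phi(t)$ and $|\arcsin\rho|\le\pi|\rho|/2$. ∎

### S.2 Proof of Theorem 1

Take independent $\mathbf W^*\sim N(0,I_k)$ and $\boldsymbol\xi^*\sim N(0,B_p)$. By (3), $\mathbf Z^*:=L_p\mathbf W^*+\boldsymbol\xi^*$ has the law of $\mathbf Z$. Given $\mathbf Z=\mathbf x$, draw $\mathbf W$ from the conditional law of $\mathbf W^*$ given $\mathbf Z^*=\mathbf x$. Then $(\mathbf Z,\mathbf W)$ has the law of $(\mathbf Z^*,\mathbf W^*)$, which gives (4).

Fix $z$ and condition on $\mathbf W$. The $\mu_i$ become constants, while $\boldsymbol\xi$ remains $N(0,B_p)$. The indicator

$$J_i:=I(Z_i\le z)=I(\xi_i\le z-\mu_i)$$

has conditional mean $\Phi\{(z-\mu_i)/\sigma_i\}$, which gives (5).

If $\sigma_i\sigma_j=0$, one of $J_i,J_j$ is conditionally constant, so their conditional covariance is zero. Otherwise $(\xi_i/\sigma_i,\,\xi_j/\sigma_j)$ is a standard pair with correlation $\rho_{ij}$, and (2) applies. Therefore

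$$E\big[\{\hat F_p(z)-\bar F_p(z)\}^2\mid\mathbf W\big]=\frac1{p^2}\sum_{i,j}\mathrm{Cov}(J_i,J_j\mid\mathbf W)\le\frac1{4p^2}\sum_{i,j}|\rho_{ij}|.$$

The right side depends on neither $\mathbf W$ nor $z$. Taking expectations proves (6), and part ii follows. ∎

### S.3 Proof of Theorem 2

Let $\mathbf Z':=L_p\mathbf W+\boldsymbol\xi'$, where $\boldsymbol\xi'\sim N(0,B_p)$ is independent of $(\mathbf W,\boldsymbol\xi)$. Given $\mathbf W$, the vectors $\mathbf Z$ and $\mathbf Z'$ are independent and identically distributed. Hence, for square integrable $f(\mathbf Z)$ and $g(\mathbf Z)$,

$$E\,\mathrm{Cov}\{f(\mathbf Z),g(\mathbf Z)\mid\mathbf W\}=\mathrm{Cov}\{f(\mathbf Z),g(\mathbf Z)\}-\mathrm{Cov}\{f(\mathbf Z),g(\mathbf Z')\}.\tag{8}$$

Also, $(Z_i,Z_j)$ and $(Z_i,Z_j')$ are standard pairs with correlations $r_{ij}$ and $a_{ij}$, respectively.

*Upper bound.* By (8),

$$E\{\hat F_p(z)-\bar F_p(z)\}^2=\frac1{p^2}\sum_{i,j}\{H_{r_{ij}}(z,z)-H_{a_{ij}}(z,z)\}.\tag{9}$$

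Fix $i,j$, and put $\theta=\arcsin r_{ij}$, $\theta'=\arcsin a_{ij}$ and $\delta=|\theta-\theta'|$. Both angles lie in $[-\pi/2,\pi/2]$, so $|\theta+\theta'|\le\pi-\delta$. Thus

$$|b_{ij}|=|\sin\theta-\sin\theta'|=2\cos\frac{\theta+\theta'}2\,\sin\frac\delta2\ge2\sin^2\frac\delta2\ge\frac{2\delta^2}{\pi^2}.$$

By (1), the $(i,j)$ term of (9) is at most $\delta/(2\pi)\le(|b_{ij}|/8)^{1/2}$. Averaging and using the concavity of the square root gives the upper bound.

*Lower bound.* We correlate the ecdf with $Q:=\sum_jZ_j^2$. This isolates the second-order term of the covariance expansion in Schwartzman (2010), without using the expansion.

A standard pair with correlation $\rho$ has $E(Y^2\mid X)=\rho^2X^2+1-\rho^2$. Therefore $\mathrm{Cov}(X^2,Y^2)=2\rho^2$ and

$$\mathrm{Cov}\{I(X\le z),Y^2\}=\rho^2\int_{-\infty}^z(x^2-1)\varphi(x)\,dx=-\rho^2z\varphi(z).$$

With $\Delta:=\sum_{i,j}(r_{ij}^2-a_{ij}^2)$, equation (8) now gives

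$$E\,\mathrm{Var}(Q\mid\mathbf W)=2\Delta,\qquad E\,\mathrm{Cov}\{\hat F_p(z),Q\mid\mathbf W\}=-z\varphi(z)\Delta/p.$$

The Cauchy–Schwarz inequality, applied to $\hat F_p(z)-\bar F_p(z)$ and $Q-E(Q\mid\mathbf W)$, yields

$$z^2\varphi(z)^2\Delta^2/p^2\le2\Delta\,E\{\hat F_p(z)-\bar F_p(z)\}^2.$$

Moreover,

$$\Delta=\mathrm{tr}(B_p^2)+2\,\mathrm{tr}(L_p^TB_pL_p)\ge p^2\big\{\|B_p\|_2^{(p)}\big\}^2.$$

If $\Delta>0$, dividing by $2\Delta$ proves the lower bound. If $\Delta=0$, then $B_p=0$ and the bound is trivial.

Part ii follows from (7) and $\|B_p\|_1^{(p)}\le\|B_p\|_2^{(p)}$. ∎

### S.4 Proof of Corollary 1

Here $\{\|B_p\|_2^{(p)}\}^2=p^{-2}\sum_{i>k}\{\lambda_i^{(p)}\}^2$. The eigenvalues are nonnegative and sum to $p$, so

$$\lambda_{k+1}^{(p)}/p\le\|B_p\|_2^{(p)}\le\big\{\lambda_{k+1}^{(p)}/p\big\}^{1/2}.$$

If $\lambda_{k+1}^{(p)}/p\to0$, then $\|B_p\|_1^{(p)}\le\|B_p\|_2^{(p)}\to0$, and the upper bound in (7) gives uniform convergence. The converse follows from the lower bound in (7) at $z=1$. ∎
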